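# Solving Strong Triadic Closure Relaxations Exactly: A Conditional $m^{3/2}$ Barrier for Cluster Deletion and LP-Completeness for Cluster Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Veldt (2022) approximates cluster deletion and cluster editing by rounding two linear programs that have one constraint per open wedge. We prove limits on how fast these programs can be solved exactly. On graphs with $m$ edges, an $O(m^{3/2-\varepsilon})$ algorithm for the deletion program that avoids fast matrix multiplication would refute the Boolean matrix multiplication conjecture. We match this exponent with an $m^{3/2+o(1)}$ algorithm. The editing program is as hard as general linear programming under linear-time reductions, even on unweighted graphs of bounded degree. Both reductions use one gadget, which lets an ordinary graph simulate an arbitrary incomplete signed graph. The gadget also shows that the canonical relaxations can exceed the two programs by factors $8/7$ and $6/5$.

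## 1 Introduction

Correlation clustering asks for a partition that agrees as well as possible with pairwise similarity labels (Bansal et al., 2004). Two basic cases take an unweighted graph and turn it into disjoint cliques with as few changes as possible. *Cluster editing* may add and remove edges, and *cluster deletion* may only remove them. Both have canonical linear programming (LP) relaxations built on triangle inequalities (Charikar et al., 2005), and both relaxations are expensive to solve.

*Wedge relaxations.* Veldt (2022) replaced them by relaxations of the strong triadic closure problems of Sintos and Tsaparas (2014). We call these the STC LP, for deletion, and the STC+ LP, for editing. Solving and rounding either one gives a 4-approximation. Almost nothing was lost in his experiments. The STC LP had the same value as the canonical LP whenever both were solved, and the STC+ LP was always within 0.01%.

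*Faster solvers.* Balmaseda et al. (2024) improved the deletion guarantee to 3. They also used half-integrality to solve the STC LP by one minimum cut, in time almost linear in the number of edges and open wedges. That number can be of order $m^2$. Cao et al. (2024) solve the STC+ LP to within any fixed relative error in $\tilde O(m^{3/2})$ time. This leaves two questions. Can the STC LP be solved in nearly linear time? Does the STC+ LP also reduce to a cut problem?

**The present work: lower bounds by simulating incomplete signed graphs.** Hardness is easy to prove if some node pairs may be left unlabeled, since deciding whether the LP value is zero is then triangle detection. In an ordinary graph every pair is an edge or a non-edge, and the same test takes linear time. We show that this advantage disappears when the exact value is required. For both programs, every signed graph on $n$ nodes can be simulated by an ordinary graph on $\tilde O(n)$ nodes (Theorem 4.3). Our results are as follows.

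- Solving the STC LP in $O(m^{3/2-\varepsilon})$ time without fast matrix multiplication would refute the Boolean matrix multiplication (BMM) conjecture. So would $O(md^{1-\varepsilon})$ time on graphs of maximum degree $d$. An algorithm matches both exponents (Theorems 5.1 and 5.2).
- Linear feasibility reduces in linear time to the STC+ LP on graphs of bounded degree. On some of these graphs, every rational optimal solution has an exponentially large denominator (Theorem 5.3 and Corollary 5.4).
- The agreement seen in experiments fails in the worst case. The canonical LP can exceed the STC LP by a factor $8/7$, and the STC+ LP by a factor $6/5$ (Theorem 3.1).

To our knowledge, these are the first lower bounds on the time needed to solve either program. They concern exact solution, which is the first step of Veldt's two LP algorithms. They do not rule out faster solvers with a fixed relative error.

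## 2 Preliminaries and Related Work

Graphs are simple, undirected and unweighted. Running times stated in terms of $m$ ignore isolated nodes. The notation $\tilde O$ hides polylogarithmic factors.

### 2.1 Wedge Relaxations

A *signed graph* $\Gamma=(V,E^+,E^-)$ has disjoint sets of positive and negative pairs. All other pairs are *neutral*. A *wedge* centered at $k$ is a triple with $ik,jk\in E^+$ and $ij\in E^-$. We view a graph as a signed graph with no neutral pairs, in which edges are positive and non-edges are negative. Define

$$\mathrm{LP}(\Gamma)=\min\Big\{\sum_{e\in E^+}z_e \;:\; z\ge0,\ \ z_{ik}+z_{jk}\ge1\text{ for every wedge}\Big\},$$

$$\mathrm{LP}^+(\Gamma)=\min\Big\{\sum_{e\in E^+\cup E^-}z_e \;:\; z\ge0,\ \ z_{ik}+z_{jk}+z_{ij}\ge1\text{ for every wedge}\Big\}.$$

On graphs these are the STC LP and the STC+ LP. We write $L$ for either one. The *variables* of a wedge are the pairs that appear in its constraint.

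**Packings.** Let $\mathrm{pack}(\Gamma)$ be the largest number of wedges no two of which share a positive pair. This is the best bound that the match step of Veldt's MatchFlipPivot algorithm can return for cluster deletion.

**Loads.** Given nonnegative weights on wedges, the *load* of a variable is the total weight of the wedges that have it as a variable. To *route* a pair $xy$ through a node set $T$ is to put weight $1/|T|$ on $\{x,y,t\}$ for each $t\in T$. We do this only when all these triples are wedges.

### 2.2 Canonical Relaxations

The canonical editing LP has variables $x_{ij}\in[0,1]$ subject to all triangle inequalities. It minimizes $\sum z_{ij}$, where $z_{ij}=x_{ij}$ on edges and $z_{ij}=1-x_{ij}$ on non-edges. The canonical deletion LP also requires $z_{ij}=0$ on non-edges. In both programs, every path $P$ with non-adjacent ends $u,v$ satisfies

$$z_{uv}+\sum_{e\in P}z_e\ge1. \tag{1}$$

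### 2.3 Known Gaps and Hardness Results

**Integer gaps.** The cluster deletion optimum can be $8/7$ times the integer STC optimum (Grüttemeier & Komusiewicz, 2020). For editing, the worst such ratio is at least $10/9$ (Cao & Xu, 2026) and at most $3/2$ (Adriaens & Tatti, 2026). A gap between integer optima does not by itself separate the relaxations.

**Triangle detection.** The BMM conjecture is equivalent to the statement that no combinatorial algorithm detects a triangle in an $n$-node graph in $O(n^{3-\varepsilon})$ time (Vassilevska Williams & Williams, 2018). As usual, "combinatorial" is an informal term for avoiding fast matrix multiplication. Our theorems are explicit reductions and do not depend on this term. Cao et al. (2024) reduce triangle detection to a subroutine of their solver in which only some wedges are eligible. That gives no lower bound for the LP itself.

**LP-completeness.** Itai (1978) and Ding et al. (2022) reduce linear programming to two-commodity flow. Průša and Werner (2019) reduce it in nearly linear time to the relaxations of several NP-hard problems. Our normal form for linear systems follows these works. The new step is to realize it in an unweighted graph, where every pair has a cost and every open wedge imposes a constraint.

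## 3 Gaps to the Canonical Relaxations

A *gem with sizes $(a,b,c)$* has five blocks $A,B,C,B',A'$, in this order, of sizes $a,b,c,b,a$.

- *Short edges* join all pairs inside a block and all pairs in consecutive blocks.
- *Long edges* join all pairs of types $AC$, $BB'$ and $CA'$.
- The remaining pairs, of types $AB'$, $BA'$ and $AA'$, are non-edges.

The $10/9$ example of Cao and Xu (2026) has a similar shape, with three arms attached to $C$ instead of two.

Every wedge of a gem contains a long edge, yet the short edges do not form disjoint cliques. For suitable sizes, a wedge relaxation pays for the long edges and nothing else. The triangle inequalities forbid that solution.

**Theorem 3.1.**

*(i) On the 13-node gem with sizes $(2,3,3)$, the STC LP has value $21$ and the canonical deletion LP has value $24$.*

*(ii) On the 5-node gem with sizes $(1,1,1)$, the STC+ LP has value $5/2$ and the canonical editing LP has value $3$.*

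All proofs are in the appendix.

## 4 Simulating Signed Graphs

### 4.1 A Forcing Primitive

A pair whose variable is fixed at 1 satisfies every constraint it appears in, so it behaves like a neutral pair. The following lemma certifies that fixing a set of variables is optimal. It is a fractional form of crown reduction (Chor et al., 2004).

**Lemma 4.1.** *Fix $L\in\{\mathrm{LP},\mathrm{LP}^+\}$. Let $\Gamma_0$ be a signed subgraph of $\Gamma$, and let $F$ be a set of variables of $\Gamma$ that are not variables of $\Gamma_0$. Suppose that:*

1. *Every wedge of $\Gamma$ that is not a wedge of $\Gamma_0$ has a variable in $F$.*
2. *The wedges of $\Gamma$ can be weighted so that all loads are at most 1 and all loads on $F$ equal 1, and so that each wedge of positive weight has exactly one variable in $F$ and none in $\Gamma_0$.*

*Then $L(\Gamma)=|F|+L(\Gamma_0)$, and every optimal solution for $\Gamma$ restricts to an optimal solution for $\Gamma_0$. If $L=\mathrm{LP}$, then also $\mathrm{pack}(\Gamma)=|F|+\mathrm{pack}(\Gamma_0)$.*

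### 4.2 Removing Neutral Pairs

An *$(s,\Delta)$-partition* of a signed graph divides its nodes into *cells* of size at most $s$, with every pair inside a cell positive. Two cells are *linked* if a positive pair joins them. We require that each cell is linked to at most $\Delta$ others, and that no neutral pair joins linked cells.

**Lemma 4.2.** *Fix $L$. Suppose $\Gamma$ has an $(s,\Delta)$-partition with $k$ cells, where $\Delta\ge1$. Then $\Gamma$ is a signed subgraph of a graph $G$ such that the hypotheses of Lemma 4.1 hold for $G$, $\Gamma$ and an explicit set $F$. The graph $G$ has $O(k\Delta^2s)$ nodes and maximum degree $O(\Delta^3s)$.*

The construction attaches each cell to one block of its own large gem, by edges that receive value 0. An edge from that cell to a node $w$ is then forced to 1 unless $w$ is also adjacent to the block. The gem lets us make $w$ adjacent to the block without changing the optimal values elsewhere. We can therefore choose, for each pair of cells, whether its edges are forced.

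**Theorem 4.3.** *Fix $L\in\{\mathrm{LP},\mathrm{LP}^+\}$, and let $\Gamma$ be a signed graph on $n\ge2$ nodes.*

*(i) In $\tilde O(n^2)$ time one can construct a graph $G$ on $O(n\log^3n)$ nodes and an integer $K$ such that $L(G)=K+10\,L(\Gamma)$. If $L=\mathrm{LP}$, then also $\mathrm{pack}(G)\ge K$, with equality exactly when $\Gamma$ has no wedge.*

*(ii) Suppose each node of $\Gamma$ lies in $O(1)$ positive pairs. In linear time one can construct a bounded-degree graph $G$ on $O(n)$ nodes and an integer $K$ such that $L(G)=K+L(\Gamma)$. Optimal solutions for $G$ restrict to optimal solutions for $\Gamma$.*

In particular, for $c\ge2$, an $\tilde O(n^c)$ algorithm for the value of either program on graphs gives one for all signed graphs.

## 5 The Cost of Exact Solutions

### 5.1 Matching Exponents for Cluster Deletion

In *batch matching* we are given a bipartite graph $H$ with $n$ nodes on each side, together with node sets $S_1,\dots,S_n$. The task is to compute $\sum_q\mu(H[S_q])$, where $\mu$ is the matching number. Solving the instances one at a time takes $n^{3+o(1)}$ time. We know of no truly subcubic algorithm, even with fast matrix multiplication.

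**Theorem 5.1.** *Fix $0<\varepsilon\le1/2$ and $0<\gamma\le1$. The following hold by combinatorial reductions.*

*(i) If $\mathrm{LP}(G)$ can be computed in $O(m^{3/2-\varepsilon})$ time, then batch matching and triangle detection can be solved in $\tilde O(n^{3-2\varepsilon})$ time.*

*(ii) Suppose one of $\mathrm{LP}(G)$, $\mathrm{LP}^+(G)$ and $\mathrm{pack}(G)$ can be computed in $O(md^{1-\varepsilon})$ time on graphs of maximum degree $d\le m^\gamma$. Then triangle detection can be solved in $\tilde O(n^{3-\gamma\varepsilon})$ time.*

For the STC LP, both exponents are attained by compressing the cut network of Balmaseda et al. (2024).

**Theorem 5.2.** *On a graph of arboricity $\alpha$, an optimal solution of the STC LP can be found with high probability in $(m\alpha)^{1+o(1)}$ time, without fast matrix multiplication. This is at most $(m\cdot\min\{d,\sqrt m\})^{1+o(1)}$.*

### 5.2 LP-Completeness for Cluster Editing

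Consider a system $Mx=b$, $x\ge0$, with integer entries and no zero rows or columns, given in sparse form. Its *size* is $\lambda=\sum\lceil\log_2(1+|\beta|)\rceil$, summed over the nonzero entries $\beta$ of $M$ and $b$. By duality, solving any linear program with integer data reduces to solving such a system of proportional size.

**Theorem 5.3.** *Given a system of size $\lambda$, one can construct in $O(\lambda)$ time a graph $G$ and an integer $K$ with the following properties.*

1. *$G$ has $O(\lambda)$ nodes, and its maximum degree is at most an absolute constant.*
2. *$\mathrm{LP}^+(G)\ge K$, with equality if and only if the system is feasible.*
3. *If equality holds, an explicit affine map sends every optimal solution for $G$ to a solution of the system.*

A nearly linear reduction from the STC+ LP to a minimum cut with polynomially bounded integer capacities would therefore decide all linear feasibility problems in almost-linear time. Half-integrality fails unconditionally.

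**Corollary 5.4.** *For infinitely many $n$ there is an $n$-node graph of bounded degree on which every rational optimal solution of the STC+ LP has an entry with denominator $2^{\Omega(n)}$.*

## 6 Discussion and Open Questions

The two wedge relaxations differ by one variable per constraint, but their exact complexities are very different. Under the BMM conjecture, the STC LP has exponent exactly $3/2$ among algorithms that avoid fast matrix multiplication. The STC+ LP retains the full difficulty of linear programming.

Several questions remain. Can fast matrix multiplication beat the exponent $3/2$? By Theorem 5.1, this would give a subcubic algorithm for batch matching. Is there a lower bound for finding a *maximal* wedge packing? Our reduction handles only maximum packings. Finally, we do not know whether the ratios $8/7$ and $6/5$ are the largest possible, and we have not improved the known gaps between the integer optima.

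## A Proofs for Gaps and Simulations

### A.1 Proof of Theorem 3.1

**(i)** There are $6+9+6=21$ long edges, and they cover all wedges. Route the $AC$ edges through $B'$, the $CA'$ edges through $B$, and the $BB'$ edges through $A\cup A'$. Long edges get load 1 and short edges get load at most $3/4$. By LP duality, the STC LP has value 21.

Take a feasible solution of the canonical deletion LP. Inequality (1) holds for every choice of one node per block, so it holds for the averages of $z$ over pairs of blocks. Add it over the following paths.

| Paths | Multiplier of each |
|---|---|
| $ABB'$ and $BB'A'$ | $9/2$ |
| $ACB'$ and $BCA'$ | $6$ |
| $ABCB'$ and $BCB'A'$ | $3/2$ |

The types $AB$, $AC$, $CA'$ and $B'A'$ get coefficient 6. The types $BC$, $CB'$ and $BB'$ get coefficient 9. These are exactly the numbers of edges of each type, so the objective is at least $9+12+3=24$. The clustering $\{A,\ B\cup C\cup B',\ A'\}$ deletes 24 edges.

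**(ii)** Written as paths, the wedges are $ABB'$, $BB'A'$, $ACB'$, $BCA'$ and $ACA'$. Value $1/2$ on the five pairs $BB'$, $AB'$, $AC$, $CA'$, $BA'$ is feasible. No pair lies in more than two wedges, so weight $1/2$ on each wedge shows that $5/2$ is optimal.

For the canonical LP, add (1) over these five paths and the path $ABCB'A'$. Each of the ten pairs appears exactly twice, so the value is at least 3. A single cluster costs 3. ∎

### A.2 Proof of Lemma 4.1

Extend an optimal solution for $\Gamma_0$ by 1 on $F$ and 0 elsewhere. It is feasible by condition 1, so $L(\Gamma)\le|F|+L(\Gamma_0)$.

Now let $z$ be feasible for $\Gamma$. Its restriction to $\Gamma_0$ is feasible. The weights $y_W$ of condition 2 sum to $|F|$, and they put no load on $\Gamma_0$. Hence

$$\sum_{e\notin\Gamma_0}z_e\ \ge\ \sum_e \mathrm{load}(e)\,z_e\ =\ \sum_W y_W\sum_{e\text{ variable of }W}z_e\ \ge\ |F|.$$

This proves the identity and the claim about restrictions.

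For $L=\mathrm{LP}$, the weights form a fractional matching that saturates $F$, in a bipartite graph between $F$ and the positive pairs outside $F$ and $\Gamma_0$. So an integral matching saturating $F$ exists. Its $|F|$ wedges can be added to any packing of $\Gamma_0$. Conversely, by condition 1, a packing of $\Gamma$ has at most $|F|$ wedges outside $\Gamma_0$. ∎

### A.3 Proof of Lemma 4.2

Let the cells be $V_1,\dots,V_k$. Write $i\sim j$ if $V_i$ and $V_j$ are linked, and put $N=4\Delta^2s$.

**Edges on $V$.** Make every positive pair an edge. Also make a neutral pair an edge if its two cells are linked to a common cell, and call this a *filler* edge. A filler edge joins distinct unlinked cells, and each node meets at most $\Delta^2s$ filler edges.

Suppose both edges of a wedge of $G$ are positive in $\Gamma$. Its ends are non-adjacent, so they lie in distinct cells. These cells are linked to each other or to a common cell. In either case the non-adjacent pair cannot be neutral, so it is negative. Therefore:

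$(*)$ A wedge of $G$ whose two edges lie in $E^+$ is a wedge of $\Gamma$.

**Gems.** For each $i$, add a gem $A_i,B_i,C_i,B_i',A_i'$ with sizes $(3N,4N,N)$. Put all long edges and all filler edges in $F$. In each gem, route $AC$ through $B'$, route $CA'$ through $B$, and route $BB'$ through $A\cup A'$. This gives the following loads outside $F$.

| Pairs | Load |
|---|---|
| edges $AB$ and $B'A'$ | $2/3$ |
| edges $BC$ and $CB'$ | $3/4$ |
| non-edges $AB'$ and $BA'$ (for $\mathrm{LP}^+$ only) | $1/4+2/3=11/12$ |

The attachment of cells to gems depends on $L$. In the tables below, $v$ is an arbitrarily chosen end of the filler edge $vw$.

**Case $L=\mathrm{LP}$.** Join $V_i$ completely to $A_i\cup B_i$, and to $A_j$ for every $j\sim i$. Add the edges of types $V_iB_i$ and $V_iA_j$ to $F$.

*Condition 1.* Consider a wedge with both edges outside $F$. For a gem node, the neighbors along edges outside $F$ lie in one of the sets

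$$V_i\cup A_i\cup B_i,\quad A_i\cup B_i\cup C_i,\quad B_i\cup C_i\cup B_i',\quad C_i\cup B_i'\cup A_i'.$$

Each set is a clique, so the center lies in some cell $V_i$. Each end is then in $A_i$ or is a positive neighbor of the center. Every node of $A_i$ is adjacent to all other such nodes. So both ends are positive neighbors, and $(*)$ applies.

*Condition 2.* Route the rest of $F$ as follows.

| Pair in $F$ | Through | Added load outside $F$ |
|---|---|---|
| $V_iB_i$ | $C_i$ | at most $s/N\le1/4$ on $B_iC_i$ |
| $V_iA_j$ with $j\sim i$ | $B_j$ | at most $\Delta s/(4N)\le1/16$ on $A_jB_j$ |
| filler $vw$ with $v\in V_i$ | $A_i$ | at most $\Delta^2s/(3N)=1/12$ on $V_iA_i$ |

The triples in the last row are wedges because the cell of $w$ is neither $V_i$ nor linked to $V_i$. All total loads are at most 1.

**Case $L=\mathrm{LP}^+$.** Join $V_i$ completely to $B_i\cup C_i$, and to $B_j$ for every $j\sim i$. Add to $F$ the edges of types $V_iC_i$ and $V_iB_j$, and the non-edges of type $V_iA_i$.

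*Condition 1.* Again consider a wedge with both edges outside $F$. A gem node outside the blocks $B_i$ cannot be its center, since its neighbors along such edges form a clique. If the center is in $B_i$, the ends lie in $V_i\cup A_i\cup B_i\cup C_i$. Every non-edge in that set has type $V_iA_i$, and so is in $F$. If the center is in $V_i$, the argument of the first case applies with $B_i$ in place of $A_i$.

*Condition 2.* Route the rest of $F$ as follows.

| Pair in $F$ | Through | Added load outside $F$ |
|---|---|---|
| non-edge $V_iA_i$ | $B_i$ | $3/4$ on $V_iB_i$; at most $1/16$ on $A_iB_i$ |
| $V_iC_i$ | $B_i'$ | $1/4$ on non-edges $V_iB_i'$; at most $1/16$ on $C_iB_i'$ |
| $V_iB_j$ with $j\sim i$ | $A_j\cup C_j$ | $1$ on non-edges $V_iA_j$ and $V_iC_j$; at most $1/16$ on $A_jB_j$ and $B_jC_j$ |
| filler $vw$ with $v\in V_i$ | $B_i$ | at most $1/16$ on $V_iB_i$ and on non-edges from $w$ to $B_i$ |

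Each bound of $1/16$ counts at most $\Delta^2s$ wedges of weight $1/(4N)$. In total, edges $A_iB_i$ have load at most $2/3+1/8$. Edges $B_iC_i$, $C_iB_i'$ and $V_iB_i$ have load at most $13/16$. Each non-edge in the last column is loaded by one row only. So all loads are at most 1.

In both cases, every member of $F$ is routed once. The other variables of each routed wedge lie outside $F$ and have an end in a gem, so they are not variables of $\Gamma$. This completes condition 2. The graph has at most $k(s+15N)$ nodes and maximum degree $O(\Delta N)$. ∎

### A.4 Proof of Theorem 4.3

For (ii), apply Lemmas 4.2 and 4.1 with singleton cells. Since $s$ and $\Delta$ are constants, the construction takes linear time. We prove (i) in three steps.

**Step 1: a cover over the 5-cycle.** Let $\Gamma_1$ have nodes $V\times\mathbb Z_5$. For all $i\in\mathbb Z_5$:

- if $uv\in E^+$, make $(u,i)(v,i\pm1)$ positive;
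- if $uv\in E^-$, make $(u,i)(v,i\pm2)$ negative.

Each signed pair of $\Gamma$ has ten copies. The wedges of $\Gamma_1$ are exactly the triples

$$(u,i+\delta),\quad (v,i-\delta),\quad (w,i),\qquad i\in\mathbb Z_5,\ \delta=\pm1,$$

where $u,v,w$ form a wedge of $\Gamma$ centered at $w$. The ten copies of a wedge use each copy of each of its pairs exactly once. So a feasible solution for $\Gamma$ can be copied to $\Gamma_1$, and averaging over copies turns a feasible solution for $\Gamma_1$ into one for $\Gamma$. Hence $L(\Gamma_1)=10\,L(\Gamma)$.

**Step 2: forming cells.** Put $U_i=V\times\{i\}$ and $r=\lceil\log_2n\rceil$. Label the nodes of $V$ by distinct $r$-bit strings. Add a set $P_{i,j}$ of $n$ new nodes for each $i\in\mathbb Z_5$ and $1\le j\le r$. Extend $\Gamma_1$ to $\Gamma_2$ as follows.

- All pairs inside a set $U_i$ or $P_{i,j}$ become positive.
- All neutral pairs between $U_i$ and $U_{i+1}$ become negative.
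- Pairs between $(u,i)$ and $P_{i,j}$ are positive if bit $j$ of $u$ is 1, and negative otherwise.

All other new pairs are neutral. We apply Lemma 4.1 to $\Gamma_2$ and $\Gamma_1$, where $F$ is the set of pairs inside the sets $U_i$.

*Condition 1.* Take a wedge with no variable in $F$. The positive neighbors of a node in $P_{i,j}$ form a positive clique, so the center lies in some $U_i$. The ends then lie in $U_{i-1}\cup U_{i+1}\cup\bigcup_jP_{i,j}$. The only negative pairs in this set join $U_{i-1}$ to $U_{i+1}$, and they belong to $\Gamma_1$. The positive pairs between consecutive sets $U_i$ also belong to $\Gamma_1$. So the wedge is a wedge of $\Gamma_1$.

*Condition 2.* For distinct $u,v$, choose a bit $j$ on which they differ, and route $(u,i)(v,i)$ through $P_{i,j}$. A pair between $U_i$ and $P_{i,j}$ lies in fewer than $n$ routed wedges, each of weight $1/n$.

Thus $L(\Gamma_2)=5\binom n2+L(\Gamma_1)$.

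**Step 3: removing neutral pairs.** The sets $U_i$ and $P_{i,j}$ form an $(n,r+2)$-partition of $\Gamma_2$ with $5(r+1)$ cells. Indeed, only $U_i,U_{i+1}$ and $U_i,P_{i,j}$ can be linked, and no neutral pair joins these. Lemma 4.2 gives a graph $G$ on $O(n\log^3n)$ nodes with $L(G)=K+10\,L(\Gamma)$. Here $K$ is the total size of the two forced sets. Both $G$ and $K$ can be written down in $\tilde O(n^2)$ time.

For $L=\mathrm{LP}$, the two uses of Lemma 4.1 also give $\mathrm{pack}(G)=K+\mathrm{pack}(\Gamma_1)$. Finally, $\Gamma_1$ has a wedge exactly when $\Gamma$ does. ∎

## B Proofs for Running Time Bounds

### B.1 Proof of Theorem 5.1

**(i)** Given $H$ and $S_1,\dots,S_n$, form $\Gamma$ by making the edges of $H$ negative and adding nodes $t_1,\dots,t_n$. Make $t_qv$ positive for each $v\in S_q$, and leave all other pairs neutral.

The wedges are the triples centered at some $t_q$ whose ends form an edge of $H[S_q]$. So $\mathrm{LP}(\Gamma)$ splits into the fractional vertex cover programs of the graphs $H[S_q]$. By König's theorem, it equals $\sum_q\mu(H[S_q])$. Theorem 4.3(i) gives a graph with $\tilde O(n^2)$ edges whose LP value determines this sum.

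To detect a triangle in a graph $J$, let $H$ be the bipartite double cover of $J$, and let $S_q$ contain both copies of each neighbor of $q$. Then $\Gamma$ has a wedge if and only if $J$ has a triangle.

**(ii)** Apply Theorem 4.3(i) to this last signed graph, taking $L=\mathrm{LP}$ in the case of $\mathrm{pack}$. The quantity in question is at least $K$, with equality exactly when $J$ is triangle-free.

Put $g=\lceil n^\gamma\rceil$, pad $J$ with isolated nodes so that $g$ divides $n$, and split its nodes into groups of size $g$. For each ordered triple of groups, apply the construction to the subgraph induced by their union. Each resulting graph has $\tilde O(g)$ nodes and at least $g^2$ edges.

Let $G$ be the disjoint union of these graphs. Then $n^2\le n^3/g\le m\le\tilde O(n^3/g)$, and $d=\tilde O(g)\le m^\gamma$ for large $n$. All three quantities are additive over components, so one evaluation on $G$ decides whether $J$ has a triangle. The total time is $\tilde O(n^3g^{-\varepsilon})$. ∎

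### B.2 Proof of Theorem 5.2

We first recall the cut formulation (Nemhauser & Trotter, 1975; Balmaseda et al., 2024). Let $D$ be the bipartite graph with nodes $e$ and $e'$ for every edge $e$ of $G$. It has edges $ef'$ and $fe'$ whenever $e$ and $f$ form a wedge.

If $X$ is a minimum vertex cover of $D$, then $z_e=|X\cap\{e,e'\}|/2$ is feasible for the STC LP. It is also optimal. Any feasible $z$ gives a fractional vertex cover of $D$ of value $2\sum z_e$, and this is at least $|X|$ because $D$ is bipartite.

To find $X$, use unit arcs from a source to every $e$ and from every $e'$ to a sink. Add uncapacitated arcs so that $e$ reaches $f'$ along them exactly when $ef'$ is an edge of $D$. A set of unit arcs then separates the source from the sink exactly when the corresponding nodes cover $D$.

We build the uncapacitated part with standard range trees. At each node $k$ of $G$, order the incident edges $f$. Build a balanced binary tree, directed downward, whose leaves are their nodes $f'$.

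Suppose $e$ is incident to $k$ and lies in $t_e$ triangles. Exactly $t_e+1$ edges at $k$ fail to form a wedge with $e$, counting $e$ itself. The others form at most $t_e+2$ intervals, and each interval is the leaf set of $O(\log m)$ subtrees. Add an arc from $e$ to the root of each of these subtrees.

If $G$ has $\tau$ triangles, the network has $O((m+\tau)\log m)$ arcs. All triangles can be listed in $O(m\alpha)$ time, and $\alpha=O(\min\{d,\sqrt m\})$ (Chiba & Nishizeki, 1985). So the network can be built in $\tilde O(m\alpha)$ time.

Give the uncapacitated arcs capacity $m+1$. Chen et al. (2022) compute a maximum flow on $h$ arcs with polynomially bounded integer capacities in $h^{1+o(1)}$ time, with high probability. A minimum cut is then read from the residual network. ∎

### B.3 Proof of Theorem 5.3

**Step 1: normal form.** Over the nonzero entries $\beta$ we have $\sum|\beta|\le\prod(1+|\beta|)\le2^\lambda$. A determinant is at most the product of the $\ell_1$-norms of its rows. By Cramer's rule, a feasible system therefore has a basic solution with entries at most $2^\lambda$.

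Put $\omega=2^{-2\lambda}$. We encode $My=b\omega$, $y\ge0$, using nonnegative variables, the equation $\omega_0=1$, and $O(\lambda)$ equations of the form $u+v=w$.

- The equations $\omega_{i+1}+\omega_{i+1}=\omega_i$ produce $\omega_{2\lambda}=\omega$. The equation $o+o=o$ produces zero.
- Each product $|\beta|y_j$ or $|\beta|\omega$ is computed by doubling and adding.
- In each row, move negative terms to the other side and sum each side, starting from $o$. Equate the two sums $p,p'$ by $p+o=p'$.

Every solution gives a solution $x=y/\omega$ of the original system. Conversely, the basic solution above gives a solution in which all values are at most 1, since $\omega\cdot2^\lambda\cdot2^\lambda=1$.

Feasibility is therefore unchanged if we replace each $u+v=w$ by $u+v+\bar w=1$ and $w+\bar w=1$, with a new variable $\bar w\ge0$. Finally, give each occurrence of a variable its own copy. Tie consecutive copies $u,u'$ by $u+h=1$ and $h+u'=1$, with a new variable $h\ge0$.

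We now have $q=O(\lambda)$ equations. Each says that one, two or three distinct variables sum to 1, and each variable $u$ occurs in $c_u\le3$ equations.

**Step 2: a unit-cost covering program.** Relax every equation to "$\ge1$" and minimize $\sum c_uu$. This objective is the sum of the left-hand sides. So its value is at least $q$, and the solutions of value $q$ are exactly the solutions of the equations.

Replace each $u$ by $c_u$ copies of cost 1. Replace each inequality by all its versions, at most 27, that use one copy of each variable. Copying and averaging both preserve feasibility and cost. We obtain a covering program $\Pi$ with unit costs and the same optimum. Each constraint has one to three variables, and each variable lies in at most 27 constraints.

**Step 3: a signed graph.** For each variable of $\Pi$, create a positive pair on two new nodes. For each constraint, create a wedge on three new nodes, and assign the constraint's variables to distinct pairs of that wedge.

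For each occurrence of a variable in a constraint, let $v_0v_1$ be the variable's pair and let $v_4v_5$ be the assigned pair. Add two new nodes $v_2,v_3$ and form a *strip*:

- $v_1v_2$, $v_2v_3$ and $v_3v_4$ are positive;
- $v_0v_2$, $v_1v_3$ and $v_2v_4$ are negative;
- $v_3v_5$ has the sign opposite to that of $v_4v_5$.

Call the result $\Gamma$, and let $I$ be the number of strips. Every node lies in at most 28 positive pairs. No signed pair joins a node of a variable to a node of a constraint. So the wedges of $\Gamma$ are the constraint wedges and the four triples $v_iv_{i+1}v_{i+2}$ of each strip. We claim that

$$\mathrm{LP}^+(\Gamma)=2I+\mathrm{opt}(\Pi).$$

An optimal solution of $\Pi$ has values $u\in[0,1]$. Along each strip, give the pairs $v_0v_1,\dots,v_4v_5$ the values $u,\,1-u,\,u,\,1-u,\,u$. Give all other pairs value 0. This is feasible and costs $2I+\mathrm{opt}(\Pi)$.

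Conversely, let $z$ be feasible for $\Gamma$. For a strip, let $\sigma+2$ be the sum of $z$ over its eight pairs other than $v_0v_1$.

- The wedges $v_1v_2v_3$ and $v_3v_4v_5$ give $\sigma\ge0$.
- The wedges $v_0v_1v_2$ and $v_2v_3v_4$ give $z_{v_0v_1}+\sigma\ge z_{v_4v_5}$.

Give each variable of $\Pi$ the value of its own pair plus the sum of $\sigma$ over its strips. For each unassigned pair of a constraint wedge, add the value of that pair to one fixed variable of the constraint. Every constraint of $\Pi$ then holds, because the constraint of its wedge holds. The cost is $\sum z_e-2I$, which proves the claim.

**Step 4: an ordinary graph.** Apply Theorem 4.3(ii) to $\Gamma$. This gives a bounded-degree graph $G$ on $O(\lambda)$ nodes and an offset $K_0$. Put $K=K_0+2I+q$. Then $\mathrm{LP}^+(G)\ge K$, with equality exactly when the system is feasible.

In that case, take any optimal solution for $G$ and restrict it to $\Gamma$. Apply the map of Step 3, average the copies of Step 2, and divide $y$ by $\omega$. The composition is affine and produces a solution of $Mx=b$, $x\ge0$. ∎

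### B.4 Proof of Corollary 5.4

Apply Theorem 5.3 to any feasible system of size $\lambda$, and let $z$ be a rational optimal solution. The value $\omega=2^{-2\lambda}$ is recovered as the average of $c\le3$ variables of $\Pi$. Each of these is a sum of entries of $z$ minus an integer. So some sum of entries of $z$ is congruent to $c\,2^{-2\lambda}$ modulo 1, and some entry has denominator divisible by $2^{2\lambda-1}$. The graph has $\Theta(\lambda)$ nodes. ∎
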